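\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A short proof of the gain condition for global convergence \\
of area-constrained isosceles formations
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper deals with planar formation control by a potential function made of distance errors and a signed area error. Suppose that two agents are pinned at the ends of the base of a desired isosceles triangle, of base length $2c$ and height $b$, and that a third agent descends the potential. Sugie, Tong, Anderson and Sun showed that this agent reaches the apex from every initial position if and only if the gain on the area term exceeds $b^2/(2c^2)$. Earlier proofs solve the equilibrium equations case by case. We prove sufficiency instead by differentiating the squared distance to the target and discarding one square, which also gives an explicit exponential rate. The same calculation yields a closed-form sufficient gain for any triangle whose apex is less than $\sqrt{8}\,c$ away from the perpendicular bisector of the base. It also covers hierarchical formations of such triangles, provided that the first two agents start at different points.
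\end{abstract}

\section{INTRODUCTION}

In distance-based formation control, agents form a prescribed shape without sharing a coordinate frame (see the surveys \cite{AYFH2008} and \cite{OPA2015}). Distances, however, do not distinguish a triangle from its mirror image. Anderson et al. \cite{ASSAS2017} addressed this by adding a signed area error, weighted by a gain $K$, to the usual potential function. In the hierarchical scheme of Sugie et al. \cite{SASD2018}, each new agent follows two earlier ones. The basic question is then which gains bring one agent to its target when the other two are pinned.

Equilateral triangles were treated in \cite{SASD2018}, and Cao et al. \cite{CSAS2019} obtained almost global convergence for general triangles with $K=4$. For an isosceles triangle of base $2c$ and height $b$, Liu et al. \cite{LQZK2019} showed that $K>b^2/(2c^2)$ excludes incorrect equilibria (their gain ratio is $K/2$; see also their later paper \cite{LQZK2021}). Sugie, Tong, Anderson and Sun \cite[Theorem 1]{STAS2020} proved that this inequality is necessary and sufficient for global convergence.

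The sufficiency proofs in \cite{LQZK2019} and \cite{STAS2020} follow the same route. They split the equilibrium equations into two cases, on and off the symmetry axis. The second case leads to another gain threshold, containing a square root, which must be compared with the first. Convergence then rests on the general behavior of gradient systems. In \cite{STAS2020}, the Hessians at all equilibria are examined as well.

The purpose of this paper is to prove the theorem of \cite{STAS2020} without these steps. We use the squared position error, in place of the potential, as a Lyapunov function. A single application of $-4sr\le (s-r)^2$ then gives exponential convergence for every gain above the threshold. For necessity, we keep the short argument of \cite{STAS2020}, which exhibits one incorrect equilibrium.

Taking the inner product of a gradient with the position error is a standard idea. It appears as the regularity condition, or one-point strong convexity, in phase retrieval \cite{CLS2015}, \cite{LWW2023}. Our argument is also close in spirit to that of Fidan, Dasgupta and Anderson \cite{FDA2008}, who gave ellipsoidal regions of source positions for which gradient localization from squared ranges converges globally. The contribution here is the observation that, for the area-constrained potential, this idea reaches the exact isosceles threshold. We know of no earlier proof of the theorem along these lines.

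\section{PROBLEM SETTING}

Consider $n$ agents with positions $p_i\in{\bf R}^2$ and dynamics $\dot p_i=u_i$. For three agents $i$, $j$ and $k$, the signed area is
\[
Z_{i,j,k}:=\frac12\det
\begin{bmatrix} 1&1&1\\ p_i&p_j&p_k \end{bmatrix}.
\]
Let ${\cal E}$ be the edge set of the formation graph and ${\cal C}$ the set of its triangles. A nondegenerate reference configuration prescribes distances $d_{ij}^*$ and signed areas $Z_{i,j,k}^*$, and we order the vertices of each triangle so that $Z_{i,j,k}^*>0$. The target set ${\cal P}$ consists of the configurations satisfying
\begin{itemize}
\item[(A)] $\|p_i-p_j\|=d_{ij}^*$ for all $(i,j)\in{\cal E}$,
\item[(B)] $Z_{i,j,k}=Z_{i,j,k}^*$ for all $(i,j,k)\in{\cal C}$.
\end{itemize}
With a real gain $K$, the potential functions of \cite{ASSAS2017} and \cite{SASD2018} are
\begin{align}
V_{(i,j)}&:=\tfrac14\bigl(\|p_i-p_j\|^2-(d_{ij}^*)^2\bigr)^2,\nonumber\\
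V_{(i,j,k)}&:=V_{(i,j)}+V_{(j,k)}+V_{(k,i)}\nonumber\\
&\qquad+\tfrac12K(Z_{i,j,k}-Z_{i,j,k}^*)^2 .
\label{eq:V}
\end{align}

\section{PROPOSED METHOD}

The first subsection contains the complete proof of the main theorem. The other two apply the same calculation to general triangles and to $n$ agents.

\subsection{Analysis for a three-agent case}

Let agents $i$ and $j$ be pinned at their desired distance $d_{ij}^*=2c$, and let agent $k$ obey
\begin{align}
\dot p_k=-\frac{\partial V_{(i,j,k)}}{\partial p_k}.
\label{eq:flow}
\end{align}
After a translation and a rotation, we may write
\begin{align}
p_i=\begin{bmatrix}-c\\0\end{bmatrix},~
p_j=\begin{bmatrix}c\\0\end{bmatrix},~
p_k=\begin{bmatrix}x\\y\end{bmatrix},~
p_k^*=\begin{bmatrix}a\\b\end{bmatrix},
\label{eq:coord}
\end{align}
where $p_k^*$ is the desired position of agent $k$ and $b,c>0$. Then $Z_{i,j,k}=cy$ and $Z_{i,j,k}^*=cb$. The isosceles case is $a=0$, in which $d_{ik}^*=d_{jk}^*=\sqrt{b^2+c^2}$.

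The following is Theorem 1 of \cite{STAS2020}, with a rate estimate added.

{\bf Theorem 1:}~
Let $a=0$ and $b,c>0$ in (\ref{eq:coord}). Every solution of (\ref{eq:flow}) converges to $p_k^*=[0,b]^T$ if and only if
\begin{align}
K>K_*:=\frac{b^2}{2c^2}.
\label{eq:Kstar}
\end{align}
In that case $p_k^*$ is the only equilibrium, and for all $t\ge0$,
\begin{align}
\|p_k(t)-p_k^*\|\le \exp(-\lambda t)\,\|p_k(0)-p_k^*\|
\label{eq:rate}
\end{align}
with $\lambda=c^2\min\{4,\,K-K_*\}$.

{\bf Proof}~~
Put $s:=x^2+y^2-b^2$. The two squared-distance errors of agent $k$ are $s\pm2cx$, so
\[
V_{(i,j,k)}=\tfrac12s^2+2c^2x^2+\tfrac12Kc^2(y-b)^2,
\]
and (\ref{eq:flow}) reads
\begin{align}
\dot x=-2sx-4c^2x,\qquad \dot y=-2sy-Kc^2(y-b).
\label{eq:xy}
\end{align}

{\bf (i)}~ Suppose $K>K_*$. Let $W:=x^2+(y-b)^2$ and $r:=x^2+y(y-b)$. By (\ref{eq:xy}),
\[
\dot W=-4sr-8c^2x^2-2Kc^2(y-b)^2 .
\]
Since $-4sr\le(s-r)^2=b^2(y-b)^2$, we obtain
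\[
\dot W\le-8c^2x^2-(2Kc^2-b^2)(y-b)^2\le-2\lambda W .
\]
Thus every solution is bounded, exists for all $t\ge0$, and satisfies (\ref{eq:rate}). In particular, there is no other equilibrium.

{\bf (ii)}~ Suppose $K\le K_*$. On the line $x=0$, (\ref{eq:xy}) gives $\dot x=0$ and
\[
\dot y=-(y-b)(2y^2+2by+Kc^2).
\]
The quadratic factor has the real root $y_0=-\frac12\bigl(b+\sqrt{b^2-2Kc^2}\bigr)<0$. An agent starting at $[0,y_0]^T\ne p_k^*$ stays there forever.

{\bf (QED)}

\vspace{2mm}

It is easy to see why the estimate in (i) reaches the exact threshold. The discarded term is $(s+r)^2$, which equals $(y-b)^2(2y+b)^2$ on the line $x=0$. It vanishes at $y=-b/2$, precisely where the incorrect equilibrium appears when $K=K_*$.

{\it Remark:}~The analysis in \cite{STAS2020} also discusses the types of the incorrect equilibria for $K\le K_*$, and almost global convergence for $K\ge2$. These matters are outside the statement of the theorem, and we do not treat them.

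\subsection{Extension to general triangles}

For arbitrary $a$, the high gain regime is governed by the sign of $8c^2-a^2$. This is Theorem 2 of \cite{STAS2020}, which is stated for $K\to\infty$. The condition $a^2<8c^2$ already occurs in \cite{LQZK2019}, with a lower bound on the gain that is determined numerically. The calculation above supplies a bound in closed form.

{\bf Theorem 2:}~
Let $a\in{\bf R}$ and $b,c>0$ in (\ref{eq:coord}).
\begin{itemize}
\item[(i)] If
\begin{align}
a^2<8c^2\quad\mbox{and}\quad K>\frac{4b^2}{8c^2-a^2},
\label{eq:general}
\end{align}
then every solution of (\ref{eq:flow}) satisfies (\ref{eq:rate}) for some $\lambda>0$ depending only on $a$, $b$, $c$ and $K$.
\item[(ii)] If $a^2>8c^2$, then (\ref{eq:flow}) has an asymptotically stable equilibrium other than $p_k^*$ for all sufficiently large $K$.
\end{itemize}

{\bf Proof}~~
Put $e:=p_k-p_k^*$, $s:=\|p_k\|^2-\|p_k^*\|^2$ and $D:=\mbox{diag}(4c^2,Kc^2)$. The squared-distance errors are now $s\pm2c(x-a)$. Hence $V_{(i,j,k)}=\frac12s^2+\frac12e^TDe$, and
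\begin{align}
\dot p_k=-2sp_k-De .
\label{eq:vector}
\end{align}

{\bf (i)}~ Let $W:=\|e\|^2$ and $r:=e^Tp_k$, so that $s-r=e^Tp_k^*$. Then
\begin{align*}
\dot W&=-4sr-2e^TDe\\
&=-(s+r)^2+(e^Tp_k^*)^2-2e^TDe .
\end{align*}
The Cauchy--Schwarz inequality gives $(e^Tp_k^*)^2\le\theta\,e^TDe$, where
\[
\theta:=(p_k^*)^TD^{-1}p_k^*=\frac{a^2}{4c^2}+\frac{b^2}{Kc^2},
\]
and (\ref{eq:general}) implies $\theta<2$. With $\lambda:=(1-\frac{\theta}{2})c^2\min\{4,K\}$, we get
\begin{align}
\dot W\le-(s+r)^2-2\lambda W,
\label{eq:dissip}
\end{align}
and (\ref{eq:rate}) follows.

{\bf (ii)}~ We use the limiting cubic of \cite{STAS2020}, and pass to finite $K$ by the implicit function theorem. With $\varepsilon:=1/K$, the equilibria of (\ref{eq:vector}) solve
\begin{align}
2sx+4c^2(x-a)=0,\quad 2\varepsilon sy+c^2(y-b)=0 .
\label{eq:eps}
\end{align}
For $\varepsilon=0$, this means that $y=b$ and that $x$ is a root of
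\[
g(x):=2(x-a)(x^2+ax+2c^2).
\]
The quadratic factor has two distinct real roots and is positive at $x=a$. So $g$ has three simple real roots, and $g'>0$ at the two outer ones. Choose an outer root $x_0\ne a$.

At $(x,y,\varepsilon)=(x_0,b,0)$, the Jacobian of (\ref{eq:eps}) with respect to $(x,y)$ is triangular, with diagonal entries $g'(x_0)$ and $c^2$. Hence, for large $K$, there is an equilibrium which tends to $[x_0,b]^T\ne p_k^*$ as $K\to\infty$. The Hessian of the potential at this equilibrium is
\[
\begin{bmatrix}
2s+4x^2+4c^2&4xy\\ 4xy&2s+4y^2+Kc^2
\end{bmatrix}.
\]
Its $(1,1)$ entry tends to $g'(x_0)>0$, its off-diagonal entries stay bounded, and its $(2,2)$ entry tends to $+\infty$. It is therefore positive definite for large $K$, which gives asymptotic stability.

{\bf (QED)}

\vspace{2mm}

For $a=0$, condition (\ref{eq:general}) coincides with (\ref{eq:Kstar}). For general $a$, we claim only its sufficiency. Indeed, \cite[Remark 3]{LQZK2019} reports a triangle with $a^2>8c^2$ for which a bounded interval of gains works.

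\subsection{Hierarchical control strategy}

Suppose that the graph is built from the edge $(1,2)$ by joining each agent $k=3,\dots,n$ in turn to both ends $i,j<k$ of an existing edge. The set ${\cal C}$ consists of the $n-2$ triangles created in this way. The control law of \cite{SASD2018} is
\begin{align}
u_1=0,\quad u_2=-\frac{\partial V_{(1,2)}}{\partial p_2},\quad
u_k=-\frac{\partial V_{(i,j,k)}}{\partial p_k}.
\label{eq:hier}
\end{align}
Convergence of such cascades is discussed in \cite{CSAS2019}, \cite{LQZK2019} and \cite{STAS2020}. Here it follows directly from (\ref{eq:dissip}), because the square discarded earlier absorbs the motion of agents $i$ and $j$.

{\bf Corollary 1:}~
Assume that each desired triangle $(i,j,k)$, with base $(i,j)$, satisfies (\ref{eq:general}). If $p_1(0)\ne p_2(0)$, then the configuration converges under (\ref{eq:hier}) to a point of ${\cal P}$.

{\bf Proof}~~
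The vector $p_2-p_1$ keeps its direction, and $z:=\|p_2-p_1\|^2$ obeys $\dot z=-2z(z-(d_{12}^*)^2)$ with $z(0)>0$. So $p_2$ converges to a point at distance $d_{12}^*$ from $p_1$.

Suppose inductively that $p_i$ and $p_j$ converge to points at distance $d_{ij}^*$. Choose fixed coordinates in which these limits are $[-c,0]^T$ and $[c,0]^T$, and use the notation of Theorem 2. As a polynomial in $p_k$, the input $u_k$ has the cubic part $-2\|p_k\|^2p_k$, whatever $p_i$ and $p_j$ are. Its other coefficients are bounded in time, so $p_k$ stays bounded and exists for all $t\ge0$.

Moreover, $u_k$ differs from the right-hand side of (\ref{eq:vector}) by a polynomial in $e$ of degree at most two, whose coefficients tend to zero. By (\ref{eq:dissip}), there is a function $\delta(t)\ge0$ tending to zero such that
\[
\dot W\le-(s+r)^2-2\lambda W+\delta(t)(1+W^2).
\]
From $2W=(s+r)-3e^Tp_k^*$, we have
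\[
W^2\le\tfrac12(s+r)^2+\tfrac92\|p_k^*\|^2W .
\]
Hence $\dot W\le-\lambda W+\delta(t)$ for all large $t$, and $W\to0$. The limit of $p_k$ thus gives the desired distances and signed area for $(i,j,k)$, which completes the induction.

{\bf (QED)}

\section{EXAMPLES}

The results can be evaluated by hand for the examples simulated in \cite{STAS2020}.

For $(a,b,c)=(0,6,1)$, we have $K_*=18$. Any $K\ge22$ gives (\ref{eq:rate}) with $\lambda=4$, whatever the initial position.

For $(a,b,c)=(3,1,1)$, we have $a^2>8c^2$ and $g(x)=2(x-3)(x+1)(x+2)$. An incorrect stable equilibrium therefore exists for large $K$, and it tends to $[-2,1]^T$. If the target is moved to $[2,1]^T$, Theorem 2 gives global convergence for every $K>1$.

In the eight-agent formation of \cite{STAS2020}, each triangle has $a=0$ and $b=c$. Corollary 1 then applies for every $K>1/2$, as long as $p_1(0)\ne p_2(0)$.

\section{CONCLUSIONS}

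We have given a short proof of the necessary and sufficient gain condition of \cite{STAS2020} for an isosceles triangle with a pinned base. Above the threshold, the distance to the target itself decays exponentially, so no search for equilibria is needed. The same identity gives the explicit sufficient condition (\ref{eq:general}) for general triangles. It also gives convergence of hierarchical formations whose triangles satisfy this condition, when the first two agents start apart.

\end{document}
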